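# Actor-Critic Exploration under Bellman Closure with Finite Actions: Mean-Field Langevin Training, and Polynomial Time for Every Bounded Kernel

Claude

*Autonomous unpublished manuscript*

## Abstract

The global optimality theory of mean-field Langevin actor-critic assumes that the actor already visits the states of an optimal policy. We give an algorithm that finds those states itself. We consider discounted Markov decision processes with finitely many actions. We assume that the backup of every $[0,1]$-valued function, and the Q-function of every policy, lies in a known class with Rademacher complexity of order $n^{-1/2}$. Our main theorem reduces exploration in this setting to polynomially many supervised problems with convex Lipschitz losses on pairs of inputs. It needs no density model, optimistic planning or min-max optimization.

For entropy-bounded two-layer networks, finite-particle mean-field Langevin dynamics solves these problems. The width and the number of episodes are then polynomial and independent of the input dimension. Our running time bound is quadratic in the dimension but exponential in a polynomial of the other parameters. For a ball in the reproducing kernel Hilbert space of any bounded kernel, the whole algorithm runs in polynomial time, with no condition on eigenvalue decay or information gain. It also runs in polynomial time for two-layer tanh networks of any width with polynomially bounded outer weights and constant-norm inner weights. The polynomials have high degree.

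## 1. Introduction

Actor-critic methods with neural networks must both learn features and collect the data from which features can be learned. Theory has concentrated on the first task. Wang et al. (2020a) proved global optimality in the lazy regime, where the features stay fixed. Yamamoto et al. (2024) moved to the mean-field regime, training two-layer networks by mean-field Langevin dynamics (MFLD; Nitanda et al., 2022; Chizat, 2022). Both analyses assume *concentrability*: the density of the optimal policy's visitation measure with respect to the current actor's has a bounded second moment. For a randomly initialized actor, this moment can be exponential in the horizon even on a chain of states.

The usual remedy adds a bonus to the reward wherever the critic is uncertain. This fits high-dimensional function classes poorly. If each observation has a fresh component orthogonal to all earlier ones, the critic is uncertain at every new observation, and the bonus never shrinks. Guarantees for such bonuses therefore depend on the information gain or the eluder dimension. These can be huge for classes that are easy to learn from independent samples. This suggests the following question.

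*Can an actor-critic explore at a cost independent of the dimension, using only the kind of training that fits its critic?*

We show that it can when the action set is finite and the function class is *closed*, meaning that it contains the backup of every $[0,1]$-valued function. Closure is a standard assumption in the exploration literature (Jin et al., 2020; Yang et al., 2020; Wang et al., 2020b). Up to scaling, it is the value-class assumption of Yamamoto et al. (2024), imposed for all rewards of the next state instead of one reward.

**Our Contributions** Items 1–3 assume finitely many actions, closure, and that the class contains the task's Q-functions.

1. We introduce a *contrastive bonus*, learned by minimizing a convex loss on pairs of inputs. For classes with Rademacher complexity of order $n^{-1/2}$, it lets an actor-critic find a near-optimal policy with polynomially many calls to a supervised learner (Theorem 1).
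2. For the entropy-bounded class of Yamamoto et al. (2024), we implement every call by MFLD with finitely many particles and discrete steps. Episodes and width are polynomial and dimension-free, while the time bound is exponential in a polynomial of the parameters other than the dimension (Theorem 2).
3. We obtain oracle-free polynomial-time algorithms for every bounded kernel, for tanh networks with constant-norm inner weights, and for $\ell_1$-combinations of given features (Theorem 3).
4. We show that the single-reward assumption alone is not enough, even with two actions (Proposition 1).

The bonus marks states that are rare under the current data and yet *predictably* reached from some state-action pair. Finding them is a nonconvex search over products $f(x)g(x')$. We relax the product to a general function $K(x,x')$, which makes the loss convex. We then round the solution by drawing one row $K(x,\cdot)$ through rejection sampling. A potential argument shows that the rounded rows cover the frontier of the explored region while giving little reward inside it (Lemma 2).

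**Related Works** Under closure, linear MDPs can be solved in time polynomial in the dimension (Jin et al., 2020). Kernel extensions need a small information gain, usually obtained from eigenvalue decay (Yang et al., 2020; Agarwal et al., 2020; Qiu et al., 2021; Kayal et al., 2025). Nonlinear extensions need a bounded eluder dimension (Wang et al., 2020b; Feng et al., 2021), which is exponential for simple ReLU classes (Dong et al., 2021). Long et al. (2022) obtain dimension-free bounds for kernels and two-layer networks, given a simulator and concentrability.

The closest work is Golowich et al. (2024a). They explore $\ell_1$-bounded linear MDPs with $D$ features, using time polynomial in $D$ and a number of episodes polynomial in $\log D$. Their method builds an explicit emulator of the transitions by convex programming. Ours builds no transition model, handles infinitely many features, and assumes only closure. Theorem 3(c) gives a discounted counterpart of their result.

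Coverability and completeness suffice for sample efficiency through global optimism, which has no known efficient implementation in general (Xie et al., 2023). The model-free algorithm of Amortila et al. (2024) is oracle-efficient but needs a class of density ratios. Model-free methods for low-rank MDPs such as Modi et al. (2024) and Mhammedi et al. (2023) use min-max oracles. Huang et al. (2026) study actor-critic with supervised oracles in the low-rank setting. Regression on single inputs is insufficient for exploration under a cryptographic assumption (Golowich et al., 2024b), and regression on pairs is necessary for reward-free exploration of block MDPs (Rohatgi & Foster, 2025).

Several of our ingredients are borrowed. The outer loop follows the policy-cover scheme of Agarwal et al. (2020). Contrasting real and independent pairs is due, in this context, to Misra et al. (2020). Truncating the MDP and testing coverage with nonnegative backups follow Golowich et al. (2024a) and Mhammedi et al. (2023). The actor analysis follows Kakade & Langford (2002) and Even-Dar et al. (2009). The new elements are the bonus objective, its rounding, and the resulting computational guarantees.

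## 2. Background

An MDP has a standard Borel state space $\mathcal S$, a set $\mathcal A$ of $A\ge2$ actions, an initial law $d_0$, and a discount factor $\gamma\in[0,1)$. Put $H=1/(1-\gamma)$ and $\mathcal X=\mathcal S\times\mathcal A$. From $x=(s,a)$, the next state has law $P_x$. The *backup* of $V$ is $PV(x)=\int V\,dP_x$. Appendix A collects our notation for measures.

A reward $r(x,s')\in[0,1]$ is observed at each transition and has conditional mean $\bar r(x)$. For a stationary policy $\pi$, the normalized values satisfy
$$Q_\pi=(1-\gamma)\bar r+\gamma PV_\pi,\qquad V_\pi(s)=\sum_a\pi(a|s)Q_\pi(s,a).$$
Define the visitation measures
$$d_\pi=(1-\gamma)\sum_{j\ge0}\gamma^j\,\mathrm{Law}(s_j),\qquad \sigma_\pi(ds,a)=d_\pi(ds)\pi(a|s),\qquad e_\pi=\sigma_\pi P.$$
The return is $J(\pi)=d_0(V_\pi)=\sigma_\pi(\bar r)$, and $J^*=\sup_\pi J(\pi)$.

The agent can only start an episode from $d_0$, act, and stop. Stopping at a geometric time samples $e_\pi$. From a pair $x$ reached in an episode, following $\pi$ and reading the reward at a geometric time gives a label $y\in[0,1]$ with mean $Q_\pi(x)$.

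**Mean-field Networks** When discussing networks, we identify $\mathcal X$ with a subset of the unit ball of $\mathbb R^D$. As in Yamamoto et al. (2024), a neuron is
$$h_\theta(x)=R\,\beta(b)\,\varphi(u^\top(x,1)),\qquad\theta=(u,b)\in\mathbb R^d,\quad d=D+2.$$
We take $\beta,\varphi:\mathbb R\to[-1,1]$ to be fixed $C^2$ functions with bounded first and second derivatives. For $R,M\ge1$, the entropy-bounded class is
$$\mathcal F_{R,M}=\Big\{\int h_\theta\,\rho(d\theta):\ \mathrm{KL}\big(\rho\,\|\,\mathcal N(0,I_d)\big)\le M\Big\}.$$

**Supervised Learning on Pairs** An *example* is a triple $(x,x',\ell)$. Here $x,x'\in\mathcal X$, and $\ell:\mathbb R^2\to\mathbb R$ is convex, 1-Lipschitz for the $\ell_1$ norm, and zero at the origin. For a distribution of examples, the risk of $K:\mathcal X^2\to\mathbb R$ and $w:\mathcal X\to\mathbb R$ is
$$\mathcal L(K,w)=\mathbb E\,\ell\big(K(x,x'),w(x)\big).$$

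**Definition 1** (Pair Learner). A pair learner for $\mathcal F$ with accuracy $\delta$ takes $n(\delta)$ independent examples from an arbitrary distribution. It returns uniformly bounded measurable functions $(K,w)$ with
$$\mathbb E\,\mathcal L(K,w)\le\inf_{f,g\in\mathcal F}\mathcal L(f\otimes g,f)+\delta,$$
where $(f\otimes g)(x,x')=f(x)g(x')$.

The output need not be a product or belong to $\mathcal F$. Sections 4.2 and 4.3 construct pair learners explicitly.

## 3. Actor-Critic with a Contrastive Bonus

Write $[z]=\min\{1,\max\{0,z\}\}$. For a measure $\nu$ on $\mathcal S$, let $\bar\nu=\nu\otimes\mathrm{Unif}(\mathcal A)$. Let $P_{\rm u}$ be the state-to-state kernel under uniformly random actions. The parameters $c,\Lambda,T,L,N$ and the learner's accuracy $\delta$ are set in (4).

### 3.1. Actor and Critic Updates

The critic fits Monte Carlo labels from a restart distribution $p$, using the convex function $\psi(z)=\int_0^z[v]\,dv$. The actor is a softmax of the accumulated critics.

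**Algorithm 1** $\mathrm{AC}(r,p)$

1. Let $\pi^1$ be uniform and $\alpha=\sqrt{8\ln A/N}$.
2. For $j=1,\dots,N$:
   - Form each example by drawing $x\sim\bar p$ and a label $y$ with mean $Q_{\pi^j}(x)$. Set $x'=x$ and $\ell(z_1,z_2)=\psi(z_2)-yz_2$.
   - Run the pair learner to obtain $(K,w)$, and put $\widehat Q_j=[w]$.
   - Set $\pi^{j+1}(a|s)\propto\pi^j(a|s)\exp(\alpha\widehat Q_j(s,a))$.
3. Return one of $\pi^1,\dots,\pi^N$ uniformly at random.

### 3.2. Bonus Update

Given the policies $\pi_1,\dots,\pi_{t-1}$ found so far, define
$$\nu_t=\sum_{j\ge0}2^{-j-1}\Big(d_0+\sum_{i<t}e_{\pi_i}\Big)P_{\rm u}^{\,j}.$$
This measure has mass $t$. To sample $\nu_t/t$, sample one of the $t$ measures in parentheses and then take a geometric number of random actions. By construction,
$$d_0+\sum_{i<t}e_{\pi_i}\le2\nu_t,\qquad\nu_tP_{\rm u}\le2\nu_t,\qquad\nu_t\le\nu_{t+1}.\tag{1}$$

For $\nu=\nu_t$ and a current bonus $U:\mathcal S\to[0,1]$, we maximize the concave functional
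$$
\begin{aligned}
\Phi_U(K,w)={}&\int\bar\nu(dx)\int P_x(ds')\,\frac{1-U(s')}{A}\sum_{a'}\min\{K(x,(s',a')),\,w(x),\,1\}\\
&-c\,\bar\nu(|w|)-\Lambda\iint|K|\,d\bar\nu\,d\bar\nu .
\end{aligned}\tag{2}
$$
The function $w$ selects source pairs, and $K(x,\cdot)$ selects their destinations. The first term rewards real transitions into destinations not yet marked by $U$. The second requires these transitions to have probability at least $c$. The third requires the destinations to be rare under $\nu$.

To sample (2), draw $x\sim\bar\nu/t$ and toss a fair coin. Let $\Omega=2\Lambda T$.

- On heads, observe $s'\sim P_x$, draw $a'$ uniformly, and set $x'=(s',a')$. Use the loss $\ell(z)=\big(c|z_2|-(1-U(s'))\min\{z_1,z_2,1\}\big)/\Omega$.
- On tails, draw $x'\sim\bar\nu/t$ independently. Use the loss $\ell(z)=\Lambda t|z_1|/\Omega$.

Since $c\le1\le\Lambda$ and $t\le T$, these are valid examples. Their risk is $\mathcal L=-\Phi_U/(2\Omega t)$.

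**Algorithm 2** $\mathrm{Bonus}(\nu_t)$

1. Set $U\equiv0$.
2. Repeat $L$ times:
   - Run the pair learner on fresh examples as above to obtain $(K,w)$.
   - Draw $\hat x\sim\bar\nu_t/t$. With probability $[w(\hat x)]$, set
   $$v(s)=\frac1A\sum_a\Big[\frac{K(\hat x,(s,a))}{[w(\hat x)]}\Big].$$
   Otherwise set $v\equiv0$.
   - Update $U\leftarrow U+(1-U)v$.
3. Return $U$.

**Algorithm 3** Exploring Actor-Critic

1. For $t=1,\dots,T$, compute $U_t=\mathrm{Bonus}(\nu_t)$ and then $\pi_t=\mathrm{AC}(r_t,\nu_t/t)$, where $r_t(x,s')=U_t(s')$.
2. Put $p=\nu_T/T$. For the task reward $r$, return $\hat\pi=\mathrm{AC}(r,p)$.

### 3.3. Mean-field Langevin Training

For $\mathcal F_{R,M}$, a particle is a pair of neurons, $\vartheta=(\theta,\theta')$. A system $\Theta$ of $m$ particles represents
$$K_\Theta(x,x')=\frac1m\sum_{i=1}^mh_{\theta_i}(x)h_{\theta_i'}(x'),\qquad w_\Theta(x)=\frac1m\sum_{i=1}^mh_{\theta_i}(x).$$
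Let $\widehat{\mathcal L}(\Theta)$ be the empirical risk with mollified losses (Appendix C.1). It is convex in the empirical distribution of the particles. Starting from standard Gaussian particles, we iterate
$$\vartheta_i\leftarrow(1-\eta\lambda)\vartheta_i-\eta\,m\nabla_{\vartheta_i}\widehat{\mathcal L}(\Theta)+\sqrt{2\eta\lambda}\,z_i,\qquad z_i\sim\mathcal N(0,I_{2d}).\tag{3}$$
This is discretized MFLD, and it trains both layers. The same update fits the critic and the bonus.

## 4. Main Results

Let $\mathcal F$ be a class of bounded measurable functions on $\mathcal X$.

**Assumption 1** (Complexity). *There is a known $\Gamma\ge1$ such that, for all $n$ and $x_1,\dots,x_n$, independent random signs $\epsilon_i$ satisfy*
$$\mathbb E\sup_{f\in\mathcal F}\sum_{i\le n}\epsilon_if(x_i)\le\sqrt{\Gamma n}.$$

**Assumption 2** (Closure). *For every measurable $V:\mathcal S\to[0,1]$, there is $f\in\mathcal F$ with $\|PV-f\|_\infty\le\xi$.*

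A reward is *admissible* if, for every policy $\pi$, the function $Q_\pi$ is within $\xi$ of some $f\in\mathcal F$ in the supremum norm. For $\mathcal F_{R,M}$ and $\xi=0$, this is the condition on $Q_\pi$ in Assumption 3 of Yamamoto et al. (2024).

**Remark 1.** Closure makes every reward $U(s')\in[0,1]$ admissible, because then $Q_\pi=P\big((1-\gamma)U+\gamma V_\pi\big)$. Conversely, $PV$ is the Q-function of $\pi$ for the next-state reward
$$U(s)=H\Big(V(s)-\gamma\sum_a\pi(a|s)PV(s,a)\Big)\in[-H,H].$$
So closure is, up to scaling, realizability for all such rewards.

For a target error $\varepsilon\in(0,1)$, define in order
$$
\begin{gathered}
\varepsilon_0=\frac{\varepsilon}{7HA},\quad C=\frac{16\Gamma}{\varepsilon_0},\quad c=\frac{\varepsilon_0^2}{9AC},\quad C'=\frac{16\Gamma}{c},\quad\tau=\frac{\varepsilon_0c}{12C'},\quad Z=\frac C\tau,\quad\Lambda=\frac c{2\tau},\\
T=\Big\lceil\frac{4\Gamma}{\varepsilon_0^2}\Big\rceil,\qquad L=\Big\lceil\frac{2TC'}{c\tau}\Big\rceil,\qquad N=\Big\lceil\frac{2H^2\ln A}{\varepsilon_0^2}\Big\rceil,\\
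\delta=\min\Big\{\frac{C'}{8\Lambda T^2L},\ \frac{\varepsilon_0^2}{32H^2AZT}\Big\}.
\end{gathered}\tag{4}
$$
These quantities and their reciprocals are bounded by a fixed polynomial in $\Gamma,A,H,1/\varepsilon$. They satisfy $\delta\le\tau\le c\le\varepsilon_0$, $Z\ge2$ and $\Lambda\ge1$.

### 4.1. Exploration Reduces to Supervised Learning on Pairs

In this subsection, Assumptions 1 and 2 hold with $\xi\le\delta/4$, and the pair learner has accuracy $\delta$. The first lemma is a quantitative form of the classical existence of a control measure (Bartle et al., 1955).

**Lemma 1** (Approximate Domination).

*(a) Any probability measures $\alpha_1,\dots,\alpha_n$ on $\mathcal X$ satisfy $\|\alpha_1P\vee\dots\vee\alpha_nP\|\le2\sqrt{\Gamma n}+2n\xi$.*

*(b) For every positive $\kappa\ge4\xi$, there is a measure $\mu_\kappa$ on $\mathcal S$ with $\|\mu_\kappa\|\le16\Gamma/\kappa$ and $\|(P_x-\mu_\kappa)_+\|\le\kappa$ for all $x$.*

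The proof is in Appendix B.1. The measures $\mu_\kappa$ are unknown, and their densities need not belong to any learnable class. The algorithm never estimates them. They serve as potentials in the proof of the next lemma, which is the central step.

**Lemma 2** (The Bonus Covers the Frontier). *Fix $t\le T$ and condition on $\nu=\nu_t$. Let $\mathcal B$ be any measurable set with $\nu(\mathcal B)\le\tau$, and put $g=P_{\rm u}1_{\mathcal B}$. The output $U$ of Algorithm 2 satisfies*
$$\mathbb E\,\nu(U)\le\frac{4C'\tau}{c},\qquad\mathbb E\,\bar\nu(f_U^2)\le9c\tau,\qquad\text{where } f_U=P\big((1-U)g\big).$$

The proof is in Appendix B.2. The function $g$ identifies states one step from the unexplored set $\mathcal B$. The residual $f_U$ measures how easily such states are reached without collecting the bonus. With no bonus, (1) only gives $\bar\nu(f_U^2)\le4\tau$. The lemma gains a factor of order $c$, which offsets the later change of measure to an arbitrary policy.

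Call $(\tilde d,\pi)$ a *subflow* if $\tilde d$ is a measure of mass at most one and
$$\tilde d\le(1-\gamma)d_0+\gamma\tilde\sigma P,\qquad\text{where }\tilde\sigma(ds,a)=\tilde d(ds)\pi(a|s).$$
Killing some trajectories of $\pi$ produces a subflow.

**Lemma 3** (Competing with Covered Subflows). *For an admissible reward $r$, the output $\pi_{\rm out}$ of $\mathrm{AC}(r,p)$ satisfies $\tilde\sigma(\bar r)\le\mathbb EJ(\pi_{\rm out})+\varepsilon_0$ for every subflow with $\tilde d\le ZTp$.*

The proof is in Appendix B.3. Together, the three lemmas give the reduction.

**Theorem 1** (Global Optimality without Concentrability). *Let the action set be finite. Suppose Assumptions 1 and 2 hold with $\xi\le\delta/4$, and run Algorithm 3 with the parameters (4) and a pair learner of accuracy $\delta$.*

*(i) The algorithm calls the learner $T(L+N)+N$ times. It uses at most $2n(\delta)+1$ episodes per call, each of expected length $O(H)$.*

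*(ii) Step 1 does not use the task reward. There is a random variable $Y$ with $\mathbb EY\le\varepsilon$ such that $\|(d_\pi-ZTp)_+\|\le Y$ for all policies $\pi$.*

*(iii) For every admissible reward, $J^*-\mathbb EJ(\hat\pi)\le\varepsilon$.*

The proof is in Appendix B.4. We have not optimized the exponents. For fixed $\Gamma,A,H$, there are $O(\varepsilon^{-17})$ calls at accuracy $\delta=\Theta(\varepsilon^{20})$.

### 4.2. Mean-field Langevin Actor-Critic

Running times below are in expectation. Real arithmetic, sampling from standard distributions, and evaluation of elementary functions, activations, their derivatives and kernels have unit cost.

**Theorem 2** (Dimension-free Exploration by MFLD). *The class $\mathcal F_{R,M}$ satisfies Assumption 1 with $\Gamma=2R^2M$. For $\delta\in(0,1)$, iteration (3) is a pair learner with $O(R^4/\delta^2)$ particles, $O(R^8M/\delta^4)$ examples, and $d\exp(O(R^6M/\delta^3))$ steps.*

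*Suppose the action set is finite, Assumption 2 holds for $\mathcal F_{R,M}$ with $\xi\le\delta/4$ for $\delta$ in (4), and the reward is admissible. Then Algorithm 3 with this learner achieves $J^*-\mathbb EJ(\hat\pi)\le\varepsilon$. It uses $\mathrm{poly}(R,M,A,H,1/\varepsilon)$ episodes and neurons, independently of $D$, and time $D^2\exp(\mathrm{poly}(R,M,A,H,1/\varepsilon))$.*

The proof is in Appendix C.1. As in Yamamoto et al. (2024), the exponential factor comes from a worst-case log-Sobolev constant. Here it affects only computation on stored examples. Theorem 2 concerns Algorithm 3, and makes no claim about their policy-gradient and TD updates.

Some strengthening of their single-reward assumption is necessary, as a standard tree construction shows (cf. Du et al., 2020).

**Proposition 1** (One Reward Is Not Enough). *Let $\beta=\varphi=\tanh$. There is an absolute constant $R$ such that, for each integer $H\ge2$, some family of two-action MDPs in dimension $D\le2^{H+2}$ has the following properties. The Q-function and advantage function of every policy lie in $\mathcal F_{R,H+2}$. Every algorithm using fewer than $2^{H-1}$ episodes has $J^*-\mathbb EJ(\hat\pi)\ge1/8$ on some member of the family.*

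The proof is in Appendix C.2.

### 4.3. Polynomial Time

**Theorem 3** (Oracle-free Algorithms). *Let $B,W\ge1$, and let $\mathcal F$ be one of the classes below. Suppose the action set is finite, Assumption 2 holds with $\xi\le\delta/4$, and the reward is admissible. Then Algorithm 3 achieves $J^*-\mathbb EJ(\hat\pi)\le\varepsilon$ with the following resources.*

*(a) **Bounded kernels.** Let $\mathcal F$ be the ball of radius $B$ in the reproducing kernel Hilbert space of a measurable kernel with $k(x,x)\le1$. One may take $\Gamma=B^2$. Episodes and time are $\mathrm{poly}(B,A,H,1/\varepsilon)$.*

*(b) **Tanh networks.** Let $\mathcal F$ consist of the networks $\sum_i b_i\tanh(u_i^\top(x,1))$, of any width, with $\sum_i|b_i|\le B$ and $\|u_i\|\le W$, on the unit ball of $\mathbb R^D$. One may take $\Gamma=2B^2W^2$. The number of episodes is $(BWAH/\varepsilon)^{O(W)}$, and the time is $D\cdot(BWAH/\varepsilon)^{O(W)}$.*

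*(c) **Dictionaries.** Let $\mathcal F=\{\sum_{i\le D}b_i\phi_i:\|b\|_1\le B\}$ for given features with $|\phi_i|\le1$. One may take $\Gamma=2B^2\ln(2D)$. The number of episodes is $\mathrm{poly}(B,\ln(2D),A,H,1/\varepsilon)$, and the time is $\mathrm{poly}(B,D,A,H,1/\varepsilon)$.*

The proof is in Appendix D. Part (a) includes kernels whose information gain grows linearly, for which the kernel guarantees cited in Section 1 are vacuous. We know of no earlier polynomial-time exploration algorithm in the generality of (a), or of (b) with constant $W$. The learner in (b) is a kernel method, so it does not train the hidden layer.

**Remark 2.** The norm condition of Golowich et al. (2024a) places all transition laws below one finite measure. Closure does not. Embed countably many pairs $x_1,x_2,\dots$ orthonormally and take $k(x,x')=(1+\langle x,x'\rangle)/2$. Let $x_i$ move to $s_i$ with probability $1/i$, and to $s_0$ otherwise. The backup of every $[0,1]$-valued function has kernel norm at most 3, but any measure dominating all the $P_{x_i}$ has infinite mass.

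## 5. Conclusion

With finitely many actions and a closed class of small Rademacher complexity, exploration reduces to supervised learning with convex losses on pairs. For entropy-bounded networks that also contain the task's Q-functions, this removes concentrability at a dimension-free cost in episodes. For bounded kernels, it gives polynomial time without spectral assumptions.

The degrees of our polynomials are far too large for practice. Closure also excludes some natural systems, such as deterministic dynamics with infinitely many distinct successor states, by Lemma 1(a). Whether optimal sample complexity is achievable in polynomial time is not settled here.

## A. Notations

For a finite measure $\mu$, write $\mu(f)=\int f\,d\mu$, and let $\|\mu\|$ be its mass. Inequalities between measures hold on every measurable set. The operations $\vee$, $\wedge$ and $(\cdot)_+$ act pointwise on densities with respect to a common dominating measure. We write $\alpha P=\int P_x\,\alpha(dx)$, so $\nu P_{\rm u}=\bar\nu P$. Since $\mathcal S$ is standard Borel, densities and Hahn decompositions that depend on a parameter can be chosen jointly measurable.

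## B. Exploration Reduces to Supervised Learning on Pairs

### B.1. Proof of Lemma 1

*(a)* Partition $\mathcal S$ into sets $S_1,\dots,S_n$ so that $\alpha_iP$ has the largest density on $S_i$. Then $\|\bigvee_i\alpha_iP\|=\sum_i\alpha_iP(S_i)$.

For a sign vector $\epsilon$, let $V_\epsilon$ be the indicator of $\bigcup_{j:\epsilon_j=1}S_j$. Choose $f_\epsilon\in\mathcal F$ within $\xi$ of $PV_\epsilon$. Since $\mathbb E(\epsilon_i1_{\epsilon_j=1})=\frac12 1_{i=j}$,
$$\frac12\sum_i\alpha_iP(S_i)=\mathbb E\sum_i\epsilon_i\,\alpha_i(PV_\epsilon)\le\mathbb E\sum_i\epsilon_if_\epsilon(x_i)+n\xi.$$
Here $x_i\sim\alpha_i$ are drawn independently of $\epsilon$. Conditioning on the $x_i$, Assumption 1 bounds the last expectation by $\sqrt{\Gamma n}$.

*(b)* Start from $\mu=0$. While some $x$ has $\|(P_x-\mu)_+\|>\kappa$, replace $\mu$ by $\mu\vee P_x$. After $n\ge1$ replacements, part (a) and $\xi\le\kappa/4$ give
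$$n\kappa<\|\mu\|\le2\sqrt{\Gamma n}+n\kappa/2.$$
Hence $n<16\Gamma/\kappa^2$, so the process stops. Substituting this bound on $n$ gives $\|\mu\|\le16\Gamma/\kappa$. ∎

### B.2. Proof of Lemma 2

Let $U^0=0,U^1,\dots,U^L$ be the successive bonuses. They increase pointwise and take values in $[0,1]$. Let $\Phi^l$ be the value of $\Phi_{U^l}$ at the learner's output in the step from $U^l$ to $U^{l+1}$.

**Step 1: A large residual gives a large objective.** Fix the current bonus $U$ and put $G=P1_{\mathcal B}$, so that $g(s)=\frac1A\sum_aG(s,a)$. By (1),
$$\bar\nu(G)=\nu(g)=\nu P_{\rm u}(\mathcal B)\le2\tau,\qquad\bar\nu(f_U)\le\nu P_{\rm u}(g)\le4\tau.\tag{5}$$
Both $f_U$ and $G$ take values in $[0,1]$. For $(K,w)=(f_U\otimes G,f_U)$, the minimum in (2) is therefore $f_U(x)G(s',a')$, and the first term of (2) equals $\bar\nu(f_U^2)$. Using (5) and $\Lambda=c/(2\tau)$,
$$\Phi_U(f_U\otimes G,f_U)\ge\bar\nu(f_U^2)-4c\tau-8\Lambda\tau^2=\bar\nu(f_U^2)-8c\tau.$$
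Also $\Phi_U(0,0)=0$.

The functions $f_U$, $G$ and $0$ are backups of $[0,1]$-valued functions. Replacing them by $\xi$-approximations in $\mathcal F$ changes a product by at most $3\xi$, and hence the risk by at most $4\xi\le\delta$. The learner's expected risk thus exceeds that of either comparator by at most $2\delta$.

Since $\Phi_U=-2\Omega t\,\mathcal L$, the corresponding error in $\Phi_U$ is at most $8\Lambda T^2\delta\le C'/L$. Moreover $f_{U^l}\ge f_{U^L}\ge0$. Summing over $l$ gives
$$\sum_{l<L}\mathbb E\,\Phi^l\ \ge\ L\,\mathbb E\big(\bar\nu(f_{U^L}^2)-8c\tau\big)_+-C'.\tag{6}$$

**Step 2: A large objective gives progress after rounding.** Condition on $U=U^l$ and on the output $(K,w)$. Let $\mathbb E'$ denote expectation over the rounding step. Define
$$q(x,s)=\frac1A\sum_a\min\big\{[K(x,(s,a))],\,[w(x)]\big\}.$$
Then $0\le q(x,s)\le|w(x)|$. For $0<b\le1$ we have $b\,[z/b]=\min\{[z],b\}$, so the acceptance rule gives
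$$\mathbb E'v(s)=\frac1t\int q(x,s)\,\bar\nu(dx).$$
Since $[K]\le|K|$, it follows that
$$t\,\mathbb E'\nu(U^{l+1}-U^l)\le t\,\mathbb E'\nu(v)\le\iint|K|\,d\bar\nu\,d\bar\nu.\tag{7}$$

Let $\mu'=\mu_c$ from Lemma 1(b), so $\|\mu'\|\le C'$. For every $x$,
$$P_x\big((1-U)q(x,\cdot)\big)\le\mu'\big((1-U)q(x,\cdot)\big)+c\,|w(x)|.$$
We also have $\min\{K,w,1\}\le\min\{[K],[w]\}$. Integrating over $x$ therefore bounds the first term of (2) by
$$t\,\mathbb E'\mu'(U^{l+1}-U^l)+c\,\bar\nu(|w|).$$
The last summand cancels the second term of (2). Together with (7), this gives
$$\Phi^l\le t\,\mathbb E'\big((\mu'-\Lambda\nu)(U^{l+1}-U^l)\big).\tag{8}$$

**Step 3: Telescoping.** Sum (8) over $l$, use $\mu'(U^L)\le C'$, and compare with (6):
$$L\,\mathbb E\big(\bar\nu(f_{U^L}^2)-8c\tau\big)_++t\Lambda\,\mathbb E\,\nu(U^L)\le tC'+C'\le2tC'.$$
Both terms on the left are nonnegative. Hence
$$\mathbb E\,\nu(U^L)\le\frac{2C'}\Lambda=\frac{4C'\tau}c,\qquad\mathbb E\,\bar\nu(f_{U^L}^2)\le8c\tau+\frac{2TC'}L\le9c\tau.\qquad∎$$

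### B.3. Proof of Lemma 3

For $q\in[0,1]$ and $z\in\mathbb R$,
$$(\psi(z)-qz)-(\psi(q)-q^2)=\int_q^z([v]-q)\,dv\ge\tfrac12([z]-q)^2.$$
By admissibility, the learner's expected excess risk over $Q_{\pi^j}$ is at most $\delta+\xi\le2\delta$. Therefore
$$\mathbb E\,\bar p\big((\widehat Q_j-Q_{\pi^j})^2\big)\le4\delta.\tag{9}$$

Since $V_{\pi^j}\ge0$, the subflow inequality and the Bellman equation give
$$\tilde\sigma(Q_{\pi^j})-\tilde d(V_{\pi^j})=(1-\gamma)\tilde\sigma(\bar r)+(\gamma\tilde\sigma P-\tilde d)(V_{\pi^j})\ge(1-\gamma)\big(\tilde\sigma(\bar r)-J(\pi^j)\big).$$
Thus
$$\tilde\sigma(\bar r)-J(\pi^j)\le H\int\big\langle Q_{\pi^j}(s,\cdot),\ \pi(\cdot|s)-\pi^j(\cdot|s)\big\rangle\,\tilde d(ds).\tag{10}$$

Two probability vectors are at Euclidean distance at most $\sqrt2$. By Cauchy–Schwarz, $\|\tilde d\|\le1$, $\tilde d\le ZTp$ and (9), replacing $Q_{\pi^j}$ by $\widehat Q_j$ changes the integral by at most $\sqrt{8AZT\delta}$ in expectation.

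At each state, the actor runs exponential weights with payoffs in $[0,1]$. Its regret is at most $\sqrt{N\ln A/2}$ (Cesa-Bianchi & Lugosi, 2006, Theorem 2.2). Averaging (10) over $j$ and using (4),
$$\tilde\sigma(\bar r)-\mathbb EJ(\pi_{\rm out})\le H\sqrt{\frac{\ln A}{2N}}+H\sqrt{8AZT\delta}\le\varepsilon_0.\qquad∎$$

### B.4. Proof of Theorem 1

An example requires at most two episodes, and a rounding step requires one. Counting the calls proves (i).

For (ii) and (iii), let $\mu=\mu_{\varepsilon_0}$ from Lemma 1(b), so $\|\mu\|\le C$.

**Step 1: The truncated process.** Fix a round $t$ and write $\nu=\nu_t$. By the Hahn decomposition, there is a set $\mathcal B$ with $Z\nu\le\mu$ on $\mathcal B$ and $\mu\le Z\nu$ on $\mathcal B^c$. In particular, $\nu(\mathcal B)\le C/Z=\tau$. This set is determined before Algorithm 2 runs in round $t$. Let $g=P_{\rm u}1_{\mathcal B}$ and $f_t=P((1-U_t)g)$.

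Let $\tilde P_x$ be the restriction of $P_x\wedge\mu$ to $\mathcal B^c$. For any policy $\pi$, let $\tilde d$ and $\tilde\sigma$ be its visitation measures under the substochastic kernel $\tilde P$. Then $\tilde d\le d_\pi$ and
$$\tilde d=(1-\gamma)d_0+\gamma\tilde\sigma\tilde P.\tag{11}$$
So $(\tilde d,\pi)$ is a subflow. Since $d_0\le2\nu\le Z\nu$ and $\tilde P_x\le Z\nu$ for all $x$,
$$\tilde d\le Z\nu,\qquad\tilde\sigma\le AZ\bar\nu.\tag{12}$$

**Step 2: The mass lost by truncation.** We have
$$\|\tilde P_{(s,a)}\|\ge1-\varepsilon_0-P_{(s,a)}(\mathcal B)\ge1-\varepsilon_0-Ag(s).$$
Taking masses in (11) gives
$$1-\|\tilde d\|\le H\big(\varepsilon_0+A\,\tilde d(g)\big).\tag{13}$$
By (1) and (5), $d_0(g)\le4\tau$. Since $g\le U_t+(1-U_t)g$, equation (11) yields
$$\tilde d(g)\le4\tau+\tilde\sigma(PU_t)+\tilde\sigma(f_t).$$

We bound the last two terms. Cauchy–Schwarz and (12) give $\tilde\sigma(f_t)\le\sqrt{AZ\,\bar\nu_t(f_t^2)}$. The reward $r_t$ is admissible by Remark 1. Its conditional mean is $PU_t$, and its return under $\pi_t$ is $e_{\pi_t}(U_t)$. By (12), Lemma 3 applies with restart distribution $\nu_t/t$ and gives
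$$\tilde\sigma(PU_t)\le\mathbb E_t\,e_{\pi_t}(U_t)+\varepsilon_0,$$
where $\mathbb E_t$ averages over that run of Algorithm 1.

Substituting into (13), we obtain, simultaneously for all $\pi$,
$$1-\|\tilde d\|\le Y_t:=H\varepsilon_0+HA\Big(4\tau+\varepsilon_0+\sqrt{AZ\,\bar\nu_t(f_t^2)}+\mathbb E_t\,e_{\pi_t}(U_t)\Big).\tag{14}$$
By Lemma 2 and Jensen's inequality, the square root has expectation at most
$$\sqrt{9AZc\tau}=3\sqrt{ACc}=\varepsilon_0.$$

**Step 3: The average bonus collected is small.** Let $m_t=\bigvee_{i\le t}e_{\pi_i}$, with $m_0=0$. By (1), $m_{t-1}\le2\nu_t$. Since $0\le U_t\le1$,
$$e_{\pi_t}(U_t)\le m_t(U_t)\le2\nu_t(U_t)+\|m_t\|-\|m_{t-1}\|.$$
Sum over $t$. Apply Lemma 2 to the first term, and Lemma 1(a) with $\alpha_i=\sigma_{\pi_i}$ to $\|m_T\|$. This gives
$$\frac1T\sum_{t\le T}\mathbb E\,e_{\pi_t}(U_t)\le\frac{8C'\tau}c+2\sqrt{\frac\Gamma T}+2\xi.$$
By (4), each of $4\tau+8C'\tau/c$, $2\sqrt{\Gamma/T}$ and $2\xi$ is at most $\varepsilon_0$. Therefore $Y=\frac1T\sum_tY_t$ satisfies
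$$\mathbb EY\le H\varepsilon_0+5HA\varepsilon_0\le6HA\varepsilon_0.$$

**Step 4: Coverage and optimality.** In each round, the truncated measure satisfies $\tilde d\le d_\pi$ and $\tilde d\le Z\nu_T=ZTp$. Hence
$$\|(d_\pi-ZTp)_+\|\le1-\|\tilde d\|\le Y_t.$$
Averaging over $t$ proves (ii).

For the task reward, $J(\pi)\le\tilde\sigma(\bar r)+Y_t$. Apply Lemma 3 to the final run of Algorithm 1, conditionally on Step 1 of Algorithm 3. Averaging over $t$ and taking expectations,
$$J(\pi)\le\mathbb EJ(\hat\pi)+\varepsilon_0+\mathbb EY\le\mathbb EJ(\hat\pi)+7HA\varepsilon_0.$$
This holds for every $\pi$, and $7HA\varepsilon_0=\varepsilon$, which proves (iii). ∎

## C. Mean-field Langevin Actor-Critic

### C.1. Proof of Theorem 2

We use the Donsker–Varadhan inequality $\rho(F)\le\mathrm{KL}(\rho\|\rho_0)+\ln\rho_0(e^F)$.

**Complexity.** Apply it with $\rho_0=\mathcal N(0,I_d)$ and $F=\zeta\sum_i\epsilon_ih_\theta(x_i)$, where $\zeta>0$. Jensen's inequality and $|h_\theta|\le R$ give
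$$\mathbb E\sup_{f\in\mathcal F_{R,M}}\sum_i\epsilon_if(x_i)\le\frac M\zeta+\frac{\zeta nR^2}2.$$
The best $\zeta$ gives $R\sqrt{2Mn}$, so we may take $\Gamma=2R^2M$.

**Smoothing.** Set
$$\omega=\frac\delta{10},\quad b=3R^2,\quad m=\Big\lceil\frac{100R^4}{\delta^2}\Big\rceil,\quad\lambda=\frac\delta{10M},\quad n=\Big\lceil\frac{5mb^2}{2\lambda\delta}\Big\rceil.$$
Convolve each loss with the product of two triangular densities on $[-\omega,\omega]$. The result is convex, $C^2$, and within $\omega$ of the original. Its first partial derivatives are bounded by 1, and its second by $2/\omega$. On network outputs its absolute value is at most $b$. The losses in Section 3 are piecewise polynomial with a bounded number of polygonal pieces, so the smoothed gradients take constant time to compute.

Let $\mathcal L^\omega(\Theta)$ and $\widehat{\mathcal L}(\Theta)$ be the smoothed population and empirical risks. Put $\zeta=m/\lambda$, let $\Pi_0$ be the standard Gaussian on $\mathbb R^{2md}$, and define
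$$\Pi\propto e^{-\zeta\widehat{\mathcal L}}\,\Pi_0.$$

**Risk of the Gibbs measure.** This step is the standard PAC-Bayes argument (Alquier et al., 2016). Donsker–Varadhan, Jensen's inequality and Hoeffding's lemma give
$$\mathbb E\,\Pi(\mathcal L^\omega)\le\mathbb E\Big(\Pi(\widehat{\mathcal L})+\frac{\mathrm{KL}(\Pi\|\Pi_0)}\zeta\Big)+\frac{\zeta b^2}{2n}.$$
The measure $\Pi$ minimizes the expression in parentheses.

Let $f,g\in\mathcal F_{R,M}$ have parameter laws $\rho_f,\rho_g$, and compare $\Pi$ with $(\rho_f\otimes\rho_g)^{\otimes m}$. The latter has divergence at most $2mM$ from $\Pi_0$. Under it, $K_\Theta(x,x')$ and $w_\Theta(x)$ are averages of $m$ independent terms bounded by $R^2$, with means $f(x)g(x')$ and $f(x)$. Hence
$$\mathbb E\,\Pi(\mathcal L)\le\mathcal L(f\otimes g,f)+2\omega+\frac{2R^2}{\sqrt m}+2\lambda M+\frac{mb^2}{2\lambda n}\le\mathcal L(f\otimes g,f)+\frac{4\delta}5.\tag{15}$$

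**Discretization.** We use Theorem 1 of Vempala & Wibisono (2019). Suppose $\Pi\propto e^{-F}$ on $\mathbb R^q$ satisfies a log-Sobolev inequality with constant $\alpha$, and $\|\nabla^2F\|\le S$. Then the laws $\Pi_j$ of the unadjusted Langevin iterates with step $h\le\alpha/(4S^2)$ satisfy
$$\mathrm{KL}(\Pi_j\|\Pi)\le e^{-\alpha hj}\,\mathrm{KL}(\Pi_0\|\Pi)+\frac{8hqS^2}\alpha.$$

Iteration (3) is this algorithm with $F=\zeta\widehat{\mathcal L}+\|\Theta\|^2/2$, $h=\eta\lambda$ and $q=2md$. The oscillation of $\zeta\widehat{\mathcal L}$ is at most $2b\zeta$. Therefore $\mathrm{KL}(\Pi_0\|\Pi)\le2b\zeta$, and the perturbation lemma of Holley & Stroock (1987) allows $\alpha=e^{-2b\zeta}$.

Since $\|(x,1)\|\le\sqrt2$, the first two derivatives of $\Theta\mapsto(K_\Theta(x,x'),w_\Theta(x))$ have norm $O(R^2)$, uniformly in $d$. So we may take $S=O(\zeta R^4/\omega)$.

Put $\varepsilon_1=\delta^2/(50b^2)$ and choose
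$$h=\frac{\alpha\varepsilon_1}{16qS^2},\qquad j=\Big\lceil\frac1{\alpha h}\ln\frac{4b\zeta}{\varepsilon_1}\Big\rceil\le d\,e^{O(R^6M/\delta^3)}.$$
Then $\mathrm{KL}(\Pi_j\|\Pi)\le\varepsilon_1$. By Pinsker's inequality, replacing $\Pi$ by $\Pi_j$ changes the risk by at most $2b\sqrt{\varepsilon_1/2}=\delta/5$. With (15), this proves that (3) is a pair learner.

Each step costs $O(nmd)$ operations. Every policy and bonus is evaluated directly from at most $N$ or $L$ stored networks. Theorem 1 now gives the remaining claims. ∎

### C.2. Proof of Proposition 1

Take a binary tree of depth $H$ with absorbing leaves, start at the root, and let $\gamma=1-1/H$. Embed the state-action pairs as distinct standard basis vectors. The reward is 1 in one secret leaf and 0 elsewhere, so $J^*=\gamma^H\ge1/4$.

Every Q-function and advantage function takes values in $[-1,1]$. It vanishes outside the $2H+2$ pairs whose states lie on the path to the secret leaf.

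Let $z$ be standard normal. Put $a_0=\mathbb E\tanh(1+z)>0$ and $\chi(v)=\mathbb E\tanh(v+\sqrt2z)$. The function $\chi$ is odd, continuous and strictly increasing. Take independent $b\sim\mathcal N(1,1)$ and $u\sim\mathcal N((\bar u,0),I)$. At the $i$th basis vector, the resulting network equals $Ra_0\chi(\bar u_i)$.

Set $R=1/(a_0\chi(1))$. Each function above is then represented by some $\bar u\in[-1,1]^D$ with at most $2H+2$ nonzero entries. The divergence of the parameter law is $(1+\|\bar u\|^2)/2\le H+2$.

Now choose the secret leaf uniformly, and couple the algorithm with its run on the zero-reward tree. An episode visits at most one leaf. With at most $n$ episodes, the two runs therefore differ with probability at most $n2^{-H}$. The output of the zero-reward run is independent of the secret leaf, and reaches it with probability $2^{-H}$. Thus, for $n<2^{H-1}$,
$$\mathbb EJ(\hat\pi)\le\gamma^H(n+1)2^{-H}\le\gamma^H/2.$$
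The average suboptimality is at least $1/8$, so some choice of leaf attains it. ∎

## D. Polynomial Time: Proof of Theorem 3

By Theorem 1, it suffices to check Assumption 1 and construct efficient pair learners. Each learner below returns an explicit finite expansion. Evaluating a policy or bonus requires at most $AN$ or $AL$ evaluations of such expansions, so the remaining work is polynomial.

We use online-to-batch conversion: for convex losses, the averaged iterate of an online algorithm has expected excess risk at most its regret bound divided by $n$.

*(a)* Let $\mathcal H$ be the reproducing kernel Hilbert space. Assumption 1 follows from
$$B\,\mathbb E\Big\|\sum_i\epsilon_ik(x_i,\cdot)\Big\|_{\mathcal H}\le B\sqrt n.$$
Regard $(K,w)$ as an element of $(\mathcal H\otimes\mathcal H)\oplus\mathcal H$. Each comparator $(f\otimes g,f)$ has norm at most $\sqrt2B^2$. Each loss has subgradients of norm at most $\sqrt2$.

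Online subgradient descent from zero with step size $\eta$ has regret at most $B^4/\eta+\eta n$. For $\eta=B^2/\sqrt n$, this is $2B^2\sqrt n$. Hence $n(\delta)=\lceil4B^4/\delta^2\rceil$ suffices. The iterates are kernel expansions with at most $n$ terms, so training takes $O(n^2)$ operations.

*(b)* Since $\tanh$ is odd and 1-Lipschitz, the contraction inequality gives Assumption 1 with $\Gamma=2B^2W^2$.

For the learner we use polynomial approximation, as in Shalev-Shwartz et al. (2011) and Goel & Klivans (2019). Let $\tilde x=(x,1)/\sqrt2$. Each neuron has the form $\tanh(\sqrt2W\langle u,\tilde x\rangle)$ with $\|u\|,\|\tilde x\|\le1$.

We have $|\tanh z|\le1$ when $|\mathrm{Im}\,z|\le\pi/4$. So $z\mapsto\tanh(\sqrt2Wz)$ is analytic and bounded by 1 in the Bernstein ellipse with parameter $\varrho=1+1/(2W)$. Its $j$th Chebyshev coefficient is therefore at most $2\varrho^{-j}$ in absolute value (Trefethen, 2013, Theorem 8.1). Truncation at degree $q$ has error at most $4W\varrho^{-q}$ on $[-1,1]$.

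By the three-term recurrence, the monomial coefficients of the $j$th Chebyshev polynomial have $\ell_1$ norm at most $3^j$. Those of the truncation thus have $\ell_1$ norm at most $3^{q+1}$.

Consider the kernel
$$k(x,x')=\frac1{q+1}\sum_{j=0}^q\langle\tilde x,\tilde x'\rangle^j,$$
which satisfies $k(x,x)\le1$. Each $\langle u,\tilde x\rangle^j$ with $j\le q$ has kernel norm at most $\sqrt{q+1}$. Choose $q=O(W\ln(2BW/\delta))$ so that $4BW\varrho^{-q}\le\delta/(8B)$. Then every $f\in\mathcal F$ is within $\delta/(8B)$ of the kernel ball of radius
$$B\sqrt{q+1}\,3^{q+1}=(2BW/\delta)^{O(W)}.$$

Replacing $f$ and $g$ by their approximations changes $\mathcal L(f\otimes g,f)$ by at most $\delta/2$. The learner from (a), run on this ball with accuracy $\delta/2$, is therefore a pair learner for $\mathcal F$. A kernel evaluation costs $O(D+q)$. The parameters (4) use the complexity $\Gamma$ of $\mathcal F$ itself, so the radius of the approximating ball does not affect the required $\delta$.

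*(c)* The class is the convex hull of the $2D$ functions $\pm B\phi_i$. The maximal inequality for sub-Gaussian variables gives $\Gamma=2B^2\ln(2D)$.

Each $(f\otimes g,f)$ is a convex combination of the $4D^2$ atoms $(h\otimes h',h)$ with $h,h'\in\{\pm B\phi_i\}$. Run exponential weights over these atoms on the linearized losses, which lie in $[-2B^2,2B^2]$. The regret is at most $4B^2\sqrt{n\ln(2D)}$. Hence $n(\delta)=\lceil16B^4\ln(2D)/\delta^2\rceil$ suffices, at a cost of $O(D^2)$ operations per example. ∎
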